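\documentclass[a4paper,english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Lower bounds for the approximation of invariant measures of stiff,
contractive, non-reversible stochastic differential equations}
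\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far one can improve on the multilevel Monte Carlo (MLMC) method of
Giles, Majka, Szpruch, Vollmer and Zygalakis \cite{GMSVZ} for invariant measures
of contractive SDEs with additive noise. For a strongly contractive, cocoercive
drift with condition number $\kappa$ in dimension $d$, their Euler algorithm
integrates a $1$-Lipschitz function with root mean square error $\eps$ using
$\mathcal{O}(d\kappa\eps^{-2}\log^3(2d/\eps))$ drift evaluations. We prove that, for
large $\kappa$ and $\eta,\eps\in(0,1]$, every randomised algorithm needs
$d^{-1}\kappa^{1-\eta}\eps^{-2}$ evaluations in the worst case, provided that
$(\log(\kappa/\eps))^{C/\eta}\le d\le\kappa$. This remains true if an exact implicit
step of any size, with all derivatives of the drift, counts as one evaluation.
The bound holds for gradient drifts with anisotropic noise, and also for
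non-gradient drifts with isotropic noise. In both cases constant accuracy can
require $\exp(d^{c})$ evaluations, with $\log\kappa\le d$. By contrast, when the
drift is a gradient and the noise is isotropic, the cost is known to be polynomial
in $d$ and $\log\kappa$. Finally, we obtain the same $\exp(d^c)$ bound for the
stationary mean of Stochastic Gradient Langevin Dynamics (SGLD) with a fixed step
size and large anisotropic Gaussian gradient noise.
\end{abstract}

\section{Introduction}

Let $\pi$ be the invariant measure of the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sqrt{2\Sigma}\,dW_t,\qquad X_t\in\R^d,
\end{equation}
where $\Sigma$ is a constant matrix. We are interested in the number of
evaluations of $b$ that are needed to compute
\[
\pi(g)=\int_{\R^d}g(x)\,\pi(dx)
\]
with root mean square error $\eps$, for a given $1$-Lipschitz function $g$. We
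assume that solutions driven by the same noise approach each other at rate at
least one, and that the drift is cocoercive with constant $\kappa$ (see
Section~\ref{sec:model}). Thus $\kappa$ measures the stiffness of
\eqref{eq:sde}. The case $b=\nabla U$, $\Sigma=I$ is the Langevin equation, for
which $\pi\propto e^{U}$.

Giles, Majka, Szpruch, Vollmer and Zygalakis \cite{GMSVZ} showed that contraction
allows MLMC \cite{Giles} to be run on an infinite time interval, with cost of order
$\eps^{-2}$ up to logarithms. They work with the Langevin equation, but the
argument does not use the formula for $\pi$. Their convergence theorem concerns
general contracting one-step operators and is meant to allow other noise terms.
Its verification for the Euler scheme uses neither the gradient form of the drift
nor the isotropy of the noise. They also treat the implicit Euler scheme, which
contracts at a rate independent of the stiffness. Later work relaxed the
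contractivity \cite{FG,MMS} and tracked the dependence of multilevel Langevin
estimators on $d$ and $\kappa$ \cite{GLL}.

The cost of the explicit algorithm is proportional to $\kappa$, since it resolves
the fastest time scale. There are good reasons to hope that this factor could be
exchanged for a power of the dimension. For the Langevin equation, the samplers of
Lov\'asz and Vempala \cite{LV} use a number of evaluations of $U$ per sample that
is polynomial in $d$ and $\log(\kappa/\eps)$. Without noise, the equilibrium can
be found at such a cost by the ellipsoid method, even when $b$ is not a gradient.
A linear drift is determined by $d$ evaluations.

The lower bounds that we are aware of leave this hope open, because they concern
Gibbs measures. Chewi, de Dios Pont, Li, Lu and Narayanan \cite{CDLLN} proved that
sampling needs $\Omega(\log\kappa)$ queries for $d\ge2$, and
$\widetilde\Omega(\min\{\sqrt\kappa\log d,\,d\})$ queries for Gaussian targets.
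Ge, Lee and Lu \cite{GLL} obtained a bound close to $d\eps^{-2}$ for normalising
constants. Other bounds rely on noise in the gradient \cite{CBL,CCDR,OW} or apply
to particular integrators \cite{CCLZ}. For exact evaluations and arbitrary
algorithms, none of them exceeds a polynomial in $d$, $\log\kappa$ and $1/\eps$.

We show that the factor $\kappa$ is essentially unavoidable as soon as
\emph{either} the noise may be anisotropic \emph{or} the drift need not be a
gradient. Our results are the following.
\begin{enumerate}
\item In each of these two classes, every randomised algorithm needs
$d^{-1}\kappa^{1-\eta}\eps^{-2}$ evaluations in the worst case, if $\kappa$ is
large, $\eta,\eps\in(0,1]$ and $(\log(\kappa/\eps))^{C/\eta}\le d\le\kappa$
(Theorem~\ref{thm:main}). The hard drifts are smooth, their equilibrium is known,
$g$ is linear, and implicit steps are allowed.
\item When $d$ is larger than every power of $\log(\kappa/\eps)$ and smaller than
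every power of $\kappa$, the complexity in both classes is
$\kappa^{1+o(1)}\eps^{-2}$. It is attained by the explicit Euler algorithm of
\cite{GMSVZ} (Corollary~\ref{cor:main}).
\item Both classes suffer from a curse of dimensionality. Accuracy $\eps=1$ can
require $\exp(d^c)$ evaluations with $\log\kappa\le d$, although the process
relaxes at rate one (Corollary~\ref{cor:main}).
\item The last bound also holds for the stationary mean of SGLD \cite{WT} with a
strongly concave potential, a fixed step size and large anisotropic Gaussian
gradient noise (Corollary~\ref{cor:sgld}).
\end{enumerate}
These bounds do not apply to the Langevin equation itself, where they are false by
\cite{LV}. They mark the limit of any method which, like that of \cite{GMSVZ},
rests on contraction alone. The constants are absolute but have not been
optimised, so the results are asymptotic in nature.

The examples have many separated time scales. A bit is hidden in the leaves of a
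deep tree by repeated use of Shamir's secret sharing \cite{Shamir}, and one
evaluation of the drift reads one leaf. Ornstein--Uhlenbeck coordinates select a
random branch of the tree, moving faster at greater depth. The other coordinates
descend a convex penalty, which is small only if they answer these random
challenges as a successful prover would in the sum-check protocol of Lund,
Fortnow, Karloff and Nisan \cite{LFKN}. The soundness argument for that protocol
then forces a slow coordinate to display the hidden bit. The computational power
of alternating random moves and decisions is a theme of \cite{Pap,DS}. Dynamics
with several temperatures and time scales are studied in physics as multi-bath
models \cite{CKM}. What is new here is that the computation can be carried out by
a contractive SDE with additive noise, using almost no more stiffness than the
number of leaves that have to be read.

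Section~\ref{sec:prel} fixes the cost model and records the MLMC upper bound.
Section~\ref{sec:lower} describes the construction and derives the lower bound
from four sufficient conditions. These are verified for the two classes in
Section~\ref{sec:ex}, and Section~\ref{sec:sgld} deals with SGLD.

\section{Preliminaries}\label{sec:prel}

The letter $C$ denotes absolute constants, which may change from line to line. We
write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\subsection{Contractive SDEs and the cost model}\label{sec:model}

Throughout, $b$ is smooth, $b(0)=0$, and $\Sigma$ is diagonal with entries in
$(0,1]$. For some $\kappa\ge1$ and all $x,y\in\R^d$ we assume
\begin{itemize}
\item[] \textbf{Hb0}\quad $\ip{b(x)-b(y)}{x-y}\le-|x-y|^2$,
\item[] \textbf{Hb1}\quad $|b(x)-b(y)|^2\le-\kappa\ip{b(x)-b(y)}{x-y}$.
\end{itemize}
The cocoercivity condition \textbf{Hb1} implies that $b$ is $\kappa$-Lipschitz. For
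$b=\nabla U$ the two conditions say that $I\preceq-\nabla^2U\preceq\kappa I$. These
are the assumptions \textbf{HU0} and \textbf{HU1} of \cite{GMSVZ} with $m=1$ and
$L=\kappa$. By integration along segments and Jensen's inequality, \textbf{Hb0}
and \textbf{Hb1} hold if the Jacobian $J$ of $b$ satisfies, at every point,
\begin{equation}\label{eq:jac}
|x|^2\le-\ip{x}{Jx},\qquad |Jx|^2\le-\kappa\ip{x}{Jx}\qquad\text{for all }x\in\R^d.
\end{equation}
Under these conditions \eqref{eq:sde} has a unique invariant measure $\pi$, which
has finite moments. It\^o's formula gives
$-\pi(\ip{b}{x})=\operatorname{tr}\Sigma\le d$, and hence
\begin{equation}\label{eq:moments}
\pi(|x|^2)\le d,\qquad \pi(|b|^2)\le\kappa d.
\end{equation}

We consider two classes of equations satisfying \textbf{Hb0} and \textbf{Hb1}:
\[
\cG(d,\kappa):\ \ b=\nabla U,\ \ d^{-1}I\preceq\Sigma\preceq I;
\qquad\qquad
\cI(d,\kappa):\ \ \Sigma=I.
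\]
Their intersection consists of Langevin equations.

\begin{definition}[Complexity]\label{def:cost}
A query is a pair $(x,h)\in\R^d\times[0,\infty)$. Its answer consists of the unique
solution $y$ of $y=x+hb(y)$, and the values at $y$ of $b$ and of all its
derivatives. In the class $\cG$ it also contains $U(y)-U(0)$. An algorithm knows
$d,\kappa,\Sigma$ and $g$, and makes queries adaptively. Random numbers and all
other computations are free. Its cost on a class $\cC$ is the supremum over $\cC$
of its expected number of queries.

Let $N(\cC,g,\eps)$ be the infimum of the costs of the algorithms that estimate
$\pi(g)$ with root mean square error at most $\eps$ for every equation in $\cC$.
Let $N(\cC,\eps)$ be the supremum of $N(\cC,g,\eps)$ over $1$-Lipschitz $g$.
\end{definition}

A query with $h=0$ is an evaluation at $x$. A query with $h>0$ is an exactly solved
implicit Euler step. We will need the following stability estimate.

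\begin{lemma}\label{lem:pert}
Let $b,\tilde b$ satisfy \textbf{Hb0} and \textbf{Hb1}, and let $\pi,\tilde\pi$ be
their invariant measures for the same $\Sigma$. Then
$|\pi(g)-\tilde\pi(g)|\le\pi(|b-\tilde b|)$ for every $1$-Lipschitz $g$.
\end{lemma}

\begin{proof}
Start the two equations from $\pi$ and $\tilde\pi$ and use the same noise.
Condition \textbf{Hb0} for $\tilde b$ gives
$|X_t-\tilde X_t|\le e^{-t}|X_0-\tilde X_0|+\int_0^te^{s-t}|b-\tilde b|(X_s)\,ds$.
Take expectations and let $t\to\infty$.
\end{proof}

\subsection{The cost of MLMC}

We now make the dependence on $d$ and $\kappa$ explicit for Algorithm~1 of
\cite{GMSVZ}. This is routine, and is included for comparison with the lower
bound. For Langevin equations, estimates like the next one are well known
\cite{DMM}.

\begin{lemma}\label{lem:euler}
Let $X$ be a stationary solution of \eqref{eq:sde}. Let $x$ be the continuously
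interpolated Euler scheme with the same noise, with $x_0=0$ and step
$h\le1/(4\kappa)$. Then
\[
\E|X_T-x_T|^2\le de^{-T/2}+15\kappa dh\qquad\text{for all }T\ge0.
\]
\end{lemma}

\begin{proof}
Let $\underline x_t$ be the value of the scheme at the last grid point. Put
$\Delta=X_t-x_t$, $Y=x_t-\underline x_t$ and $Z=b(X_t)-b(\underline x_t)$. Using
\textbf{Hb0} and \textbf{Hb1} once each,
\begin{align*}
\tfrac{d}{dt}|\Delta|^2=2\ip{Z}{\Delta+Y}-2\ip{Z}{Y}
&\le-|\Delta+Y|^2-\tfrac1\kappa|Z|^2+2|Z||Y|\\
&\le-\tfrac12|\Delta|^2-\tfrac1{2\kappa}|Z|^2+3\kappa|Y|^2 .
\end{align*}
By \eqref{eq:moments},
$\E|Y|^2\le h^2\E|b(\underline x_t)|^2+2dh\le2h^2\E|Z|^2+\frac52dh$. Since
$6\kappa h^2\le1/(2\kappa)$, we get
$\frac d{dt}\E|\Delta|^2\le-\frac12\E|\Delta|^2+\frac{15}2\kappa dh$. Initially
$\E|\Delta|^2\le d$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \textbf{Hb0} and \textbf{Hb1}. For $1$-Lipschitz $g$ and $\eps\in(0,1]$, the
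MLMC Euler algorithm of \cite{GMSVZ} attains root mean square error $\eps$ with at
most $Cd\kappa\eps^{-2}\log^3(2d/\eps)$ evaluations of $b$.
\end{theorem}

\begin{proof}
Take $h_\ell=2^{-\ell}/(4\lceil\kappa\rceil)$ and $T_\ell=2(\ell+1)$. The coupling of
\cite{GMSVZ} amounts to running levels $\ell$ and $\ell-1$ from the origin on
$[-T_\ell,0]$ and $[-T_{\ell-1},0]$, with one Brownian path. By
Lemma~\ref{lem:euler}, the endpoint at level $\ell$ has mean square distance at
most $5d2^{-\ell}$ from the stationary solution. So the variance at level $\ell$
is at most $30d2^{-\ell}$; for $\ell=0$ we also use \eqref{eq:moments}. Use the
levels up to $L=\lceil\log_2(10d\eps^{-2})\rceil$, with
$\lceil60(L+1)d2^{-\ell}\eps^{-2}\rceil$ samples at level $\ell$. The squared bias
and the variance are then at most $\eps^2/2$ each. One sample costs at most
$C\kappa(\ell+1)2^\ell$, so the total is at most $Cd\kappa\eps^{-2}L^3$.
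\end{proof}

\section{A lower bound for all algorithms}\label{sec:lower}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let
$\kappa\ge C_0$, let $\eta,\eps\in(0,1]$, put $\Lambda=\log(\kappa/\eps)$, and assume
that $\Lambda^{C_0/\eta}\le d\le\kappa$. Let $\cC$ be either $\cG(d,\kappa)$ or
$\cI(d,\kappa)$. Then there is a linear $1$-Lipschitz function $g$ such that
\[
N(\cC,g,\eps)\ge d^{-1}\kappa^{1-\eta}\eps^{-2}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\cC$ be either $\cG(d,\kappa)$ or $\cI(d,\kappa)$.
\begin{itemize}
\item[(i)] Let $\kappa\to\infty$, with $d$ and $\eps\le1$ varying so that
$\log\Lambda=o(\log d)$ and $\log d=o(\log\kappa)$. Then
$N(\cC,\eps)=\kappa^{1+o(1)}\eps^{-2}$.
\item[(ii)] There is an absolute constant $c>0$ such that, for all large $d$ and
$\kappa=\exp(d^{1/(2C_0)})$, we have $N(\cC,g,1)\ge\exp(d^c)$ for some linear
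$1$-Lipschitz $g$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:main} for
$\eta=C_0\log\Lambda/\log d$. For (ii), take $\eta=1/2$, which gives the lower bound
$\sqrt\kappa/d$.
\end{proof}

For example, (i) applies when $d=\lceil\exp\sqrt{\log\kappa}\,\rceil$ and $\eps$ is
any fixed negative power of $\kappa$.

\subsection{Description of the construction}\label{sec:constr}

\paragraph{Parameters.}
Let $K,r,r_0$ be positive integers, and put $n=r_0+Kr$ and $q=2^r$. We assume
throughout that $n$ exceeds a sufficiently large absolute constant and that
\begin{equation}\label{eq:q}
q\ge n^{20}.
\end{equation}
Note that $K+1\le n$. We set
\begin{equation}\label{eq:par}
\nu=\lceil q/n^2\rceil,\qquad \delta=n^{-5},\qquad \tau=q^{-3},\qquad
\kappa_*=q^{34}(n^{18}q)^K ,
\end{equation}
and define the rates
\begin{equation}\label{eq:rates}
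\omega_k=2q^8(n^{18}q)^k\quad(0\le k\le K),\qquad
\lambda_k=n^{15}q\,\omega_{k-1}\quad(1\le k\le K+1).
\end{equation}
They are ordered as $\omega_0<\lambda_1<\omega_1<\dots<\omega_K<\lambda_{K+1}$, and
\begin{equation}\label{eq:rates2}
\omega_k=n^3\lambda_k\quad(1\le k\le K),\qquad \lambda_1\le q^{10},\qquad
2q^{24}\lambda_{K+1}\le\kappa_* .
\end{equation}

\paragraph{The labelled forest.}
Let $\F$ be the field with $2q$ elements. Identify $S=\{\pm1\}^r$ with a set of $q$
non-zero elements of $\F$. From now on, a \emph{polynomial} is a polynomial over
$\F$ of degree less than $\nu$.

For $1\le k\le K+1$, a \emph{node of depth $k$} is a string
$a=(a_0,\dots,a_{k-1})$ with $a_0\in\{\pm1\}^{r_0}$ and $a_1,\dots,a_{k-1}\in S$. If
$k\le K$, its children are the nodes $(a,j)$ with $j\in S$. This gives a forest of
$2^{r_0}$ trees. The roots have depth $1$, and the leaves are the elements of
$\{\pm1\}^n$. The ancestor of depth $k$ of a leaf $a$ is denoted by $a|_k$.

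A map $z$ from nodes to $\F$ is \emph{admissible} if every node $a$ that is not a
leaf has a polynomial $P_a$, necessarily unique, such that
\begin{equation}\label{eq:adm}
P_a(0)=z(a),\qquad P_a(j)=z(a,j)\quad(j\in S).
\end{equation}
For a leaf $a$ we let $P_a$ be the constant $z(a)$. A \emph{labelling} is an
admissible map whose values at the roots lie in $\{0,1\}$. We write $\bar z$ for
the fraction of roots with label $1$.

\begin{lemma}[Secret sharing]\label{lem:secret}
Choose an admissible map on one tree uniformly among those with a given root label.
Then the joint law of the labels of any fixed set of fewer than $\nu^K$ leaves is
the same for the root labels $0$ and $1$.
\end{lemma}

\begin{proof}
Admissible maps form a vector space over $\F$. It suffices to find one that equals
$1$ at the root and vanishes on the given leaves, since adding it is a bijection
between the two cases. We use induction on the height $K$. For $K=0$ the set of
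leaves is empty. For $K\ge1$, call a child $j$ of the root heavy if its subtree
contains at least $\nu^{K-1}$ of the given leaves. Fewer than $\nu$ children are
heavy, so $P(x)=\prod_{j\text{ heavy}}(1-x/j)$ has degree less than $\nu$. Use the
zero map on the subtree of each heavy child. On the subtree of any other child $j$,
use $P(j)$ times the map given by the induction hypothesis.
\end{proof}

\paragraph{The state space.}
The \emph{clocks} are
$\xi=(\xi_0,\dots,\xi_K)\in\R^{r_0}\times(\R^r)^K=\R^n$. Their signs will select a
leaf. The \emph{registers} are $u=(u_1,\dots,u_{K+1})$, where each $u_k$ lies in the
space $\R^{\F\times\F}$ of dimension $4q^2$. Scalar coordinates of $\xi$ and $a$ are
written $\xi^{(i)}$ and $a^{(i)}$.

For a polynomial $P$, let $[P]\in\R^{\F\times\F}$ be the indicator of its graph, so
that $|[P]|=\sqrt{2q}$. Let $\cP$ be the convex hull of $0$ and all the $[P]$. Let
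$\cK\subset\R^n\times\cP^{K+1}$ be the convex hull of $\{0\}\times\cP^{K+1}$ and of
all points
\begin{equation}\label{eq:transcript}
(a,[Q_1],\dots,[Q_{K+1}]),\qquad a\in\{\pm1\}^n,\qquad
Q_k(a_k)=Q_{k+1}(0)\quad(1\le k\le K),
\end{equation}
where the $Q_k$ are polynomials. The set $\cK$ does not depend on $z$.

\begin{lemma}\label{lem:ineq}
\begin{itemize}
\item[(i)] For every $v\in\cP$ and every polynomial $P$,
\[
\frac1q\sum_{j\in S}v(j,P(j))\le v(0,P(0))+n^{-2}.
\]
\item[(ii)] For every $(\varphi,v)\in\cK$, every leaf $a$, every $y\in\F$ and
$1\le k\le K$,
\[
v_k(a_k,y)\ge v_{k+1}(0,y)-\ip{a}{a-\varphi}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Both inequalities are affine, so it is enough to check the generating points.
Claim (i) is clear for $v=0$ and $v=[P]$. If $v=[Q]$ with $Q\ne P$, then $Q$ and $P$
agree at no more than $\nu-1\le q/n^2$ points. In (ii) there is equality at a point
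\eqref{eq:transcript} with $\varphi=a$. At every other generating point
$\ip{a}{a-\varphi}\ge1$, while the entries of $v$ lie in $[0,1]$.
\end{proof}

\paragraph{The penalty.}
Fix a smooth function $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on
$[2,\infty)$. Define $\phi:\R^n\to[-1,1]^n$, and a function $w_a$ for each node $a$,
by
\[
\phi(\xi)^{(i)}=\psi(\xi^{(i)}/\delta)-\psi(-\xi^{(i)}/\delta),\qquad
w_a(\xi)=\prod_i\psi\big(a^{(i)}\xi^{(i)}/\delta\big).
\]
The product runs over the coordinates of $a$. For distinct nodes of the same depth,
the supports of the $w_a$ are at distance at least $2\delta$ in the maximum norm.
Put
\[
u_k^*(\xi)=\sum_{a\text{ of depth }k}w_a(\xi)\,[P_a]\in\cP,\qquad 1\le k\le K+1 .
\]
This function depends only on $\xi_0,\dots,\xi_{k-1}$. Near any point at most one
term of the sum is non-zero, so
\begin{equation}\label{eq:ustar}
|\partial_iu_k^*|\le C\sqrt q\,\delta^{-1},\qquad
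|\xi^{(i)}\partial_iu_k^*|\le C\sqrt q,\qquad
|\partial_i\partial_ju_k^*|\le C\sqrt q\,\delta^{-2}.
\end{equation}

For a non-empty closed convex set $A\subset\R^p$, let $\Psi_A$ be the convolution of
$(\dist(\cdot,A)-\delta)_+$ with a product of $p$ copies of a fixed smooth
probability density, rescaled to be supported in
$[-\delta/\sqrt p,\delta/\sqrt p]$. Then $\Psi_A$ is smooth, convex, non-negative and
$1$-Lipschitz, and
\begin{equation}\label{eq:Psi}
\dist(\cdot,A)-2\delta\le\Psi_A\le\dist(\cdot,A),\qquad
\|\nabla^2\Psi_A\|\le Cp/\delta .
\end{equation}
The last bound holds because the derivative of the mollifier in any unit direction
has $L^1$ norm at most $Cp/\delta$. For a labelling $z$ we define
\begin{equation}\label{eq:f}
f_z(\xi,u)=\Psi_{\cK}(\phi(\xi),u)+\Psi_{\{0\}}\big(u_{K+1}-u^*_{K+1}(\xi)\big).
\end{equation}
Only the labels of the leaves enter this formula. The functions
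$u_1^*,\dots,u_K^*$ are used in the analysis alone.

\begin{lemma}[Regularity and locality]\label{lem:f}
The function $f_z$ is smooth, non-negative, convex in $u$, and zero at the origin.
Moreover:
\begin{itemize}
\item[(i)] $|\nabla_uf_z|\le2$ and $|\nabla_\xi f_z|\le2q$, and $u^*_{K+1}$ is
$q$-Lipschitz.
\item[(ii)] At every point $\nabla^2f_z=G+H$, where $0\preceq G\preceq q^5I$, the
matrix $H$ vanishes outside the $\xi\xi$ block, and $\|H\|\le q^2$.
\item[(iii)] For every $\hat\xi\in\R^n$ there is a leaf, independent of $z$, whose
label determines $f_z$ on the set $\{(\xi,u):|\xi-\hat\xi|_\infty<\delta\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $f_z(0,0)=0$ because $(0,0)\in\cK$ and $u^*_{K+1}(0)=0$. Write
$f_z(\xi,u)=\Psi(\Theta(\xi),u)$ with $\Theta=(\phi,u^*_{K+1})$. The function $\Psi$
is jointly convex, and its gradients in $\Theta$ and in $u$ have norm at most $2$.
By \eqref{eq:Psi} and \eqref{eq:q}, $\|\nabla^2\Psi\|\le Cn^6q^2\le q^3$. By
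\eqref{eq:ustar}, the first derivative of $\Theta$ in a unit direction has norm at
most $C\sqrt{qn}\,n^5\le q$. The second derivative has norm at most
$C\sqrt q\,n^{11}\le q^2/2$. The chain rule gives (i) and (ii), where $G$ is the term
containing $\nabla^2\Psi$. Finally, the open cube in (iii) meets the support of $w_a$
for at most one leaf $a$.
\end{proof}

\subsection{Analysis of the stationary regime}

For $\vartheta\in\{0,1\}$ consider the system
\begin{equation}\label{eq:red}
\begin{aligned}
d\xi_k&=-\omega_k\big(\xi_k+\vartheta\tau\nabla_{\xi_k}f_z(\xi,u)\big)\,dt
+\sqrt{2\omega_k}\,dB_k, &&0\le k\le K,\\
du_k&=-\big(\lambda_k\nabla_{u_k}f_z(\xi,u)+u_k\big)\,dt
+\sqrt{2\lambda_k\tau}\,d\tilde B_k, &&1\le k\le K+1,
\end{aligned}
\end{equation}
where $(B,\tilde B)$ is a standard Brownian motion for a filtration
$(\cF_t)_{t\in\R}$. In this subsection $(\xi,u)$ is any adapted stationary solution
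with finite second moments. Processes written without a time argument inside an
expectation are evaluated at time $0$.

We first remove the feedback on the clocks. Put
\[
\xi_k^\circ(t)=\xi_k(t)+\vartheta\tau\omega_k\int_{-\infty}^t
e^{-\omega_k(t-s)}\nabla_{\xi_k}f_z(\xi(s),u(s))\,ds .
\]
Then $(\xi^\circ,\xi,u)$ is stationary, and
$d\xi_k^\circ=-\omega_k\xi_k^\circ\,dt+\sqrt{2\omega_k}\,dB_k$. The coordinates of
$\xi^\circ$ are therefore independent Ornstein--Uhlenbeck processes of unit
variance. By Lemma~\ref{lem:f}(i),
\begin{equation}\label{eq:close}
|\xi-\xi^\circ|_\infty\le2q^{-2}\le\delta/2 .
\end{equation}
Let $a=\sign\xi^\circ$, which is a uniformly distributed leaf. Let $\Gamma$ be the
event that every coordinate of $\xi^\circ$ has modulus at least $3\delta$. Then
$\PP(\Gamma^c)\le3n\delta=3n^{-4}$, and by \eqref{eq:close}
\begin{equation}\label{eq:good}
\phi(\xi)=a,\qquad u_k^*(\xi)=u_k^*(\xi^\circ)=[P_{a|_k}]\quad(1\le k\le K+1)
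\qquad\text{on }\Gamma .
\end{equation}

The next lemma uses that each register $u_k$ is much faster than the clocks
$\xi_0,\dots,\xi_{k-1}$. Its proof is a continuous-time form of the regret bound for
gradient descent against a moving target \cite{Zin}.

\begin{lemma}[The penalty is small]\label{lem:small}
We have $\E f_z(\xi,u)\le Cn^{-3}$.
\end{lemma}

\begin{proof}
Write $f=f_z(\xi,u)$ and $u^*=u^*(\xi^\circ)$, and let $\mathcal L$ be the generator
of $\xi^\circ$. Apply It\^o's formula to $\sum_k|u_k-u_k^*|^2/(2\lambda_k)$. By
stationarity the drift has mean zero, that is,
\begin{equation}\label{eq:ito}
\E\ip{\nabla_uf_z(\xi,u)}{u-u^*}
=\sum_{k=1}^{K+1}\E\Big[4q^2\tau-\frac{\ip{u_k}{u_k-u_k^*}}{\lambda_k}
+\frac{\mathcal L|u_k-u_k^*|^2}{2\lambda_k}\Big].
\end{equation}
Here $4q^2\tau=4/q$, and $-\ip{u_k}{u_k-u_k^*}\le|u_k^*|^2/4\le q\le n^{-15}\lambda_k$.
By \eqref{eq:Psi}, $|u_k|\le\sqrt{2q}+f+2\delta$. The function $u_k^*$ involves at
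most $n$ clock coordinates, all of rate at most $\omega_{k-1}$. Hence
\eqref{eq:ustar} and \eqref{eq:rates} give
\[
\mathcal L|u_k-u_k^*|^2\le C\omega_{k-1}\,n\,\delta^{-2}q\,(1+f)
=C\lambda_kn^{-4}(1+f).
\]
So the right-hand side of \eqref{eq:ito} is at most $Cn^{-3}(1+\E f)$.

By convexity in $u$, the left-hand side is at least $\E f-\E f_z(\xi,u^*)$. On
$\Gamma$, equations \eqref{eq:adm} and \eqref{eq:good} show that $(\phi(\xi),u^*)$ is
one of the points \eqref{eq:transcript}, and that $f_z(\xi,u^*)=0$. On $\Gamma^c$,
the first term of \eqref{eq:f} is at most $|\phi(\xi)|\le\sqrt n$, because
$(0,u^*)\in\cK$. The second is at most $q|\xi-\xi^\circ|\le\sqrt n$. Therefore
\[
\E f\le6n^{-7/2}+Cn^{-3}(1+\E f).
\]
Since $\E f$ is finite and $n$ is large, the claim follows.
\end{proof}

We now use that $u_k$ is much slower than $\xi_k$, so that it cannot adapt to the
current sign of that clock.

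\begin{theorem}\label{thm:read}
For every labelling $z$ we have $|\E u_1(0,1)-\bar z|\le C/n$.
\end{theorem}

\begin{proof}
Let $(\varphi,v)$ be the Euclidean projection of $(\phi(\xi),u)$ onto $\cK$, and put
$\rho=f_z(\xi,u)+2\delta$. By \eqref{eq:Psi} and Lemma~\ref{lem:small},
\begin{equation}\label{eq:rho}
\max\big\{|\phi(\xi)-\varphi|,\ |u-v|,\ |u_{K+1}-u^*_{K+1}(\xi)|\big\}\le\rho,
\qquad\E\rho\le Cn^{-3}.
\end{equation}
The entries of $v$ lie in $[0,1]$. Define
\[
\alpha_k=\E\,v_k\big(0,z(a|_k)\big)\quad(1\le k\le K+1),\qquad
\beta_k=\E\,v_k\big(a_k,P_{a|_k}(a_k)\big)\quad(1\le k\le K).
\]
By \eqref{eq:good} and \eqref{eq:rho},
\begin{equation}\label{eq:s1}
\alpha_{K+1}\ge1-\PP(\Gamma^c)-2\E\rho\ge1-Cn^{-2}.
\end{equation}
On $\Gamma$ we have $\ip{a}{a-\varphi}\le\sqrt n\,\rho$. Since
$P_{a|_k}(a_k)=z(a|_{k+1})$, Lemma~\ref{lem:ineq}(ii) gives
\begin{equation}\label{eq:s2}
\beta_k\ge\alpha_{k+1}-\PP(\Gamma^c)-\sqrt n\,\E\rho\ge\alpha_{k+1}-Cn^{-2}.
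\end{equation}

We next compare $\beta_k$ with $\alpha_k$. Let $s=n/\omega_k$, and mark values at
time $-s$ with a prime. We have $\lambda_ks=n^{-2}$ and
$\E|u_k|\le\sqrt{2q}+\E\rho\le\lambda_k$. Hence \eqref{eq:red} and \eqref{eq:rho}
give
\[
\E|v_k-v_k'|\le2\E\rho+3\lambda_ks+(8q^2\tau\lambda_ks)^{1/2}\le Cn^{-2}.
\]
Two jointly Gaussian standard normal variables with correlation $\gamma$ have
different signs with probability $\arccos(\gamma)/\pi\le\sqrt{1-\gamma}$. Therefore
\[
\PP(a|_k\ne a'|_k)\le n\sqrt{\omega_{k-1}s}\le n^{-2}.
\]
The variable $j=\sign\big(\xi_k^\circ(0)-e^{-n}\xi_k^\circ(-s)\big)$ is uniform on $S$
and independent of $\cF_{-s}$. The same bound, with $\gamma=\sqrt{1-e^{-2n}}$, shows
that $\PP(j\ne a_k)\le ne^{-n}$. Combining these three estimates,
\[
\beta_k\le\E\,v_k'\big(j,P_{a'|_k}(j)\big)+Cn^{-2}.
\]
Condition on $\cF_{-s}$, apply Lemma~\ref{lem:ineq}(i), and use stationarity. This
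yields
\begin{equation}\label{eq:s3}
\beta_k\le\alpha_k+Cn^{-2}.
\end{equation}

From \eqref{eq:s1}--\eqref{eq:s3} and $K+1\le n$ we obtain $\alpha_1\ge1-C/n$. As
$v_1\in\cP$, we have $v_1(0,0)+v_1(0,1)\le1$. Thus $|v_1(0,1)-y|\le1-v_1(0,y)$ for
$y\in\{0,1\}$. Taking $y=z(a_0)$ gives
\[
\E|u_1(0,1)-z(a_0)|\le1-\alpha_1+\E\rho\le C/n .
\]
The root $a_0$ is uniformly distributed, so $\E z(a_0)=\bar z$.
\end{proof}

\subsection{Sufficient conditions and choice of parameters}

We now specify what is required of an SDE that implements \eqref{eq:red}.

\begin{definition}[Realisation]\label{def:real}
A realisation consists of smooth drifts $b_z$, one for each labelling, on a space of
dimension at most $q^9$, a diagonal matrix $\Sigma$ with entries in $[q^{-6},1]$,
and a linear map $x\mapsto(\xi,u)$. Neither $\Sigma$ nor the linear map depends on
$z$. We require the following.
\begin{itemize}
\item[\textbf{R0}] $b_z(0)=0$, and $b_z$ satisfies \textbf{Hb0} and \textbf{Hb1} with
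constant $\kappa_*$.
\item[\textbf{R1}] The image of the stationary solution of \eqref{eq:sde} is a
stationary solution of \eqref{eq:red}, for some $\vartheta\in\{0,1\}$ and some
filtration and Brownian motion. The linear form $x\mapsto u_1(0,1)$ has norm at most
$q^7$.
\item[\textbf{R2}] $|b_z-b_{z'}|(x)\le\kappa_*|\nabla f_z-\nabla f_{z'}|(\xi,u)$ for all
$z,z'$ and $x$.
\item[\textbf{R3}] For every query there is a leaf, independent of $z$, whose label
determines the answer.
\end{itemize}
\end{definition}

Section~\ref{sec:ex} provides one realisation with gradient drifts and one with
$\Sigma=I$. Given these, we can prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: parameters.} Let $n=\lceil6\log_2(\kappa/\eps)\rceil$, and let $q=2^r$ be
the largest power of two with $q^{60}\le d$. If $C_0$ is large enough, then $n$ is as
large as required, $n\le\Lambda^2$, and \eqref{eq:q} holds. Let $K$ be the largest
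integer with $\kappa_*\le\kappa$. Since $q^{36}\le d\le\kappa$, we have $K\ge1$.
Moreover
\begin{equation}\label{eq:K}
q^K\le\kappa,\qquad (n^{18}q)^K\ge\kappa q^{-36}.
\end{equation}
Put $r_0=n-Kr$. Then $2^{r_0}\ge(\kappa/\eps)^5$.

\emph{Step 2: the hard equations.} Take the realisation that corresponds to the class
$\cC$, and let $F(z)$ be the stationary mean of $u_1(0,1)$. Form the product of
$q^{15}$ copies of it, all with the same labelling and with independent noises. Its
dimension is at most $q^{24}$. Complete it to dimension $d$ with independent
coordinates satisfying $dX=-X\,dt+\sqrt2\,dW$. By \textbf{R0}, the resulting equation
belongs to $\cC$.

Let $g$ be $160$ times the average of $u_1(0,1)$ over the copies. By \textbf{R1}, its
Lipschitz constant is at most $160q^{7}q^{-15/2}\le1$. We have $\pi(g)=160F(z)$. By
\textbf{R3}, any query can be answered by reading the labels of at most $q^{15}$
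leaves.

\emph{Step 3: two priors.} Under $\PP_p$, let the trees be labelled independently.
Each root has label $1$ with probability $p$, and given its root label the tree is
labelled uniformly among the admissible maps. Put $m(p)=\E_p[160F(z)]$. By
Theorem~\ref{thm:read}, $|m(p)-160p|\le20$, so $m(3/4)-m(1/4)\ge40$. Divide
$[1/4,3/4]$ into $\lceil1/\eps\rceil\le2/\eps$ equal intervals. One of them,
$[p_0,p_1]$, satisfies
\begin{equation}\label{eq:gap}
m(p_1)-m(p_0)\ge20\eps,\qquad p_1-p_0\le\eps/2 .
\end{equation}

We claim that $\pi(g)$ is concentrated under each prior. Let $z$ and $z'$ differ only
in the tree with root $a_0$. Then $\nabla f_z=\nabla f_{z'}$ unless
$a_0^{(i)}\xi^{(i)}\ge\delta$ for all $i\le r_0$. By \eqref{eq:close}, this event
forces $\sign\xi_0^\circ=a_0$, so it has stationary probability at most $2^{-r_0}$.
Also $|\nabla f_z-\nabla f_{z'}|\le5q$ everywhere. Lemma~\ref{lem:pert} for a single
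copy, together with \textbf{R1} and \textbf{R2}, gives
\[
|F(z)-F(z')|\le5q^8\kappa_*2^{-r_0}\le\kappa^22^{-r_0}.
\]
The Efron--Stein inequality for the $2^{r_0}$ independent trees now yields
\begin{equation}\label{eq:var}
\operatorname{Var}_p[160F(z)]\le160^2\kappa^42^{-r_0}\le\eps^2 .
\end{equation}

\emph{Step 4: an accurate algorithm distinguishes the priors.} Consider an algorithm
with finite cost $N$ and root mean square error at most $\eps$ on $\cC$. By
\eqref{eq:var}, its output has root mean square distance at most $2\eps$ from $m(p)$
under $\PP_p$. Consider the event that it halts within $10N$ queries, with an output
larger than $(m(p_0)+m(p_1))/2$. By \eqref{eq:gap} and the inequalities of Chebyshev
and Markov, this event has probability at most $1/25$ under $\PP_{p_0}$, and at least
$1-1/25-1/10$ under $\PP_{p_1}$.

Stop the algorithm before it exceeds $10N$ queries. Its record consists of its
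internal randomness and of the leaves and labels that have been read, of which there
are at most $10Nq^{15}$. The two laws of the record are at total variation distance
at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$.

\emph{Step 5: counting the leaves.} Enlarge the record by disclosing the root label
of a tree just before the $\nu^K$-th distinct leaf of that tree is read. This cannot
decrease the relative entropy. There are at most $10Nq^{15}\nu^{-K}$ disclosures.

Fix the internal randomness. The probability of a possible partial record is the
product, over the trees, of the probability that the tree agrees with what has been
seen of it. Suppose that the root of a tree is undisclosed. By
Lemma~\ref{lem:secret}, its factor is the same given either root label, and so does
not depend on $p$. If the root is disclosed, the factor is $p$ or $1-p$ times a
number that does not depend on $p$. Consequently, given the past, each disclosed
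label is Bernoulli$(p)$, and each leaf label has a law that does not depend on $p$.
The relative entropy of Bernoulli$(p_0)$ with respect to Bernoulli$(p_1)$ is at most
$(p_1-p_0)^2/(p_1(1-p_1))\le4\eps^2/3$. The chain rule for relative entropy gives
\[
\frac12\le\frac{10Nq^{15}}{\nu^K}\cdot\frac{4\eps^2}{3},
\qquad\text{so that}\qquad
N\ge\frac{\nu^K}{27q^{15}\eps^2}.
\]

Finally, by \eqref{eq:par} and \eqref{eq:K},
\[
\nu^K\ge(n^{18}q)^Kn^{-20K}\ge q^{-36}\kappa^{1-20\log n/\log q}.
\]
We have $27q^{51}\le d\le q^{120}$ and $n\le\Lambda^2$. For $C_0\ge4800$ it follows
that $20\log n/\log q\le4800\log\Lambda/\log d\le\eta$. Hence
$N\ge d^{-1}\kappa^{1-\eta}\eps^{-2}$.
\end{proof}

\section{Examples of hard equations}\label{sec:ex}

It remains to construct the two realisations. When we check \textbf{R0}, the letter
$x$ denotes a tangent vector, and $(\zeta,v)$ is its image under the linear map to
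$(\xi,u)$. We write $G[\zeta,v]=\ip{(\zeta,v)}{G(\zeta,v)}$, and similarly for $H$,
where $G$ and $H$ are the matrices of Lemma~\ref{lem:f}(ii).

\subsection{A gradient drift with two temperatures}

Take coordinates $x=(x^\xi,x^u)$, and set
\[
\xi_k=\sqrt{\omega_k}\,x_k^\xi,\qquad u_k=\sqrt{\lambda_k/\tau}\,x_k^u,\qquad
U_z(x)=-\tfrac12|\xi|^2-\tau f_z(\xi,u)-\tfrac12|x^u|^2 .
\]
Let $\Sigma$ equal $I$ on $x^\xi$ and $\tau^2I=q^{-6}I$ on $x^u$.

\begin{lemma}\label{lem:grad}
The drifts $b_z=\nabla U_z$ form a realisation, with the value of $U_z$ included in
the answers to the queries.
\end{lemma}

\begin{proof}
The dimension is $n+4(K+1)q^2\le q^9$. The change of variables turns \eqref{eq:sde}
into \eqref{eq:red} with $\vartheta=1$, and $\sqrt{\lambda_1/\tau}\le q^7$. This is
\textbf{R1}. The derivatives of $f_z$ enter $b_z$ with the factors
$\tau\sqrt{\omega_k}$ and $\sqrt{\lambda_k\tau}$. These are at most $\kappa_*$, which
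gives \textbf{R2}.

The origin minimises $f_z$, so $b_z(0)=0$. Furthermore,
\[
-\ip{x}{\nabla^2U_z\,x}=|\zeta|^2+\tau G[\zeta,v]+\tau H[\zeta,v]+|x^u|^2 .
\]
Since $\tau\|H\|\le1/2$ and $\omega_0\ge2$, this is at least
$\frac12|\zeta|^2+|x^u|^2\ge|x|^2$. By \eqref{eq:rates2}, it is at most
\[
(2+q^2)|\zeta|^2+\tau q^5|v|^2+|x^u|^2\le2q^5\lambda_{K+1}|x|^2\le\kappa_*|x|^2 .
\]
This proves \textbf{R0}.

For \textbf{R3}, fix a query $(x,h)$. The image $(\xi,u)$ of the solution $y$ of
$y=x+hb_z(y)$ satisfies
\[
\xi_k=\hat\xi_k-\frac{h\omega_k}{1+h\omega_k}\,\tau\nabla_{\xi_k}f_z(\xi,u),
\qquad\text{where}\quad\hat\xi_k=\frac{\sqrt{\omega_k}\,x_k^\xi}{1+h\omega_k}.
\]
So $|\xi-\hat\xi|_\infty\le2q\tau<\delta$, and $\hat\xi$ does not depend on $z$. Take
the leaf given by Lemma~\ref{lem:f}(iii). If $z'$ agrees with $z$ at this leaf, then
$U_{z'}=U_z$ near $y$. Hence $y$ also solves the implicit equation for $z'$. That
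solution is unique by \textbf{Hb0}, so the two answers coincide.
\end{proof}

\subsection{Isotropic noise}

The previous example works because the clocks are much hotter than the registers.
With isotropic noise we obtain the same effect from a linear system, in which $D$
coordinates feed their noise into one strongly damped direction. Let
$c_j=\sqrt{2j-1}$ for $1\le j\le D$, so that $|c|=D$. Let $A$ be the lower triangular
matrix with
\[
A_{jj}=2j,\qquad A_{jl}=2c_jc_l\quad(l<j).
\]
Up to a factor $2$, this is the scaled Legendre matrix used for sequence modelling in
\cite{Hippo}. Since $0\le A_{jl}\le2c_jc_l$ for all $j,l$, it satisfies
\begin{equation}\label{eq:A}
\tfrac12(A+A^{T})=I+cc^{T},\qquad\|A\|\le2D^2 .
\end{equation}

\begin{lemma}\label{lem:bath}
Let $\omega>0$ and $\mu=\omega/(2D)$. Let $Y$ be the stationary solution of
$dY=-\mu AY\,dt+\sqrt2\,dW$ in $\R^D$. Then $\frac{\sqrt\omega}{D}\ip{c}{Y}$ is a
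centred stationary Gaussian process with covariance function $e^{-\omega|t|}$.
\end{lemma}

\begin{proof}
For $\theta\in\R$ let $y=(\mathrm i\theta+A)^{-1}e_l$ and $s_j=\sum_{k\le j}c_ky_k$.
Forward substitution gives $s_l=c_l/(\mathrm i\theta+2l)$. For $j>l$ it gives
\[
s_j=s_{j-1}\Big(1-\frac{2c_j^2}{\mathrm i\theta+2j}\Big)
=s_{j-1}\,\frac{\mathrm i\theta-2(j-1)}{\mathrm i\theta+2j}.
\]
The moduli telescope, so $|s_D|=c_l/|\mathrm i\theta+2D|$. After rescaling by $\mu$,
this reads $|c^T(\mathrm i\theta+\mu A)^{-1}e_l|^2=c_l^2/(\theta^2+\omega^2)$. The
Fourier transform of the covariance function is therefore
\[
\frac{\omega}{D^2}\sum_{l=1}^D\frac{2c_l^2}{\theta^2+\omega^2}
=\frac{2\omega}{\theta^2+\omega^2},
\]
which is the Fourier transform of $e^{-\omega|t|}$.
\end{proof}

Take $D=q^8$ and coordinates $x=(y^1,\dots,y^n,x^u)$, with $y^i\in\R^D$. If the $i$-th
clock coordinate belongs to the block $\xi_k$, put $\mu_i=\omega_k/(2D)\ge1$ and
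$\xi^{(i)}=\frac{\sqrt{\omega_k}}{D}\ip{c}{y^i}$. Put
$u_k=\sqrt{\lambda_k\tau}\,x_k^u$. Let $\Sigma=I$, and let $b_z$ have the components
\[
-\mu_iAy^i\quad(1\le i\le n),\qquad
-\sqrt{\lambda_k/\tau}\,\nabla_{u_k}f_z(\xi,u)-x_k^u\quad(1\le k\le K+1).
\]

\begin{lemma}\label{lem:iso}
These drifts form a realisation.
\end{lemma}

\begin{proof}
The dimension is $nq^8+4(K+1)q^2\le q^9$, and $b_z(0)=0$. Condition \textbf{R2} holds
because $\sqrt{\lambda_k/\tau}\le\kappa_*$. The components $y^i$ of the implicit
equation form a closed linear system. They determine $\xi$ independently of $z$, so
\textbf{R3} follows from Lemma~\ref{lem:f}(iii) as before.

We check \textbf{R0} by means of \eqref{eq:jac}. By \eqref{eq:A},
$\mu_i\ip{y^i}{Ay^i}=\mu_i|y^i|^2+\frac D2|\zeta^{(i)}|^2$. As $H$ vanishes outside the
$\xi\xi$ block, the Jacobian $J$ of $b_z$ satisfies
\[
-\ip{x}{Jx}=\sum_i\mu_i|y^i|^2+\frac D2|\zeta|^2+|x^u|^2
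+\frac1\tau\ip{(0,v)}{G(\zeta,v)} .
\]
Now
\[
2\ip{(0,v)}{G(\zeta,v)}=G[\zeta,v]+G[0,v]-G[\zeta,0]\ge G[\zeta,v]-q^5|\zeta|^2,
\]
and $q^5/\tau=D$. Hence
\[
-\ip{x}{Jx}\ge\sum_i\mu_i|y^i|^2+|x^u|^2+\frac1{2\tau}G[\zeta,v]\ge|x|^2 .
\]
Using $|G(\zeta,v)|^2\le q^5G[\zeta,v]$ and $\mu_i\|A\|^2\le2q^{24}\omega_K$, we also get
\begin{align*}
|Jx|^2&\le2q^{24}\omega_K\sum_i\mu_i|y^i|^2+2|x^u|^2
+\frac{2q^5\lambda_{K+1}}{\tau}G[\zeta,v]\\
&\le-2q^{24}\lambda_{K+1}\ip{x}{Jx}.
\end{align*}
By \eqref{eq:rates2}, this proves \textbf{R0}.

It remains to prove \textbf{R1}. Clearly $\sqrt{\lambda_1\tau}\le q^7$. Consider the
stationary solution, and let $\tilde B$ be the noise driving $x^u$. The registers
satisfy the second line of \eqref{eq:red}. By Lemma~\ref{lem:bath}, the coordinates
of $\xi$ are stationary Ornstein--Uhlenbeck processes with the required rates. They
are independent of each other and of $\tilde B$. Let $\cF_t$ be generated by the
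values of $\xi$ and the increments of $\tilde B$ up to time $t$. Then $\xi$ satisfies
the first line of \eqref{eq:red} with $\vartheta=0$, for a process $B$ such that
$(B,\tilde B)$ is an $(\cF_t)$-Brownian motion.

Finally, $f_z$ is convex in $u$. For given paths of $\xi$ and $\tilde B$, two
solutions of the equation for $x^u$ therefore approach each other at rate at least
one. So $u(t)$ is the $L^2$ limit, as $T\to\infty$, of the solutions started from $0$
at time $-T$. In particular $u$ is adapted to the completed filtration $(\cF_t)$.
\end{proof}

Lemmas~\ref{lem:grad} and \ref{lem:iso} complete the proof of Theorem~\ref{thm:main}.

\section{A lower bound for SGLD}\label{sec:sgld}

Anisotropic noise arises even when the target is a Gibbs measure. The levels of the
stochastic gradient algorithm in \cite[Section~5]{GMSVZ} are SGLD chains. With
additive Gaussian gradient noise they take the form
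\begin{equation}\label{eq:sgld}
x_{k+1}=x_k+h\big(\nabla U(x_k)+Z_k\big)+\sqrt{2h}\,Z_k',\qquad
Z_k\sim\mathcal N(0,M),\quad Z_k'\sim\mathcal N(0,I),
\end{equation}
with all the noise variables independent. If $I\preceq-\nabla^2U\preceq\kappa I$ and
$h\le1/\kappa$, this recursion is contracting and has a unique invariant measure
$\pi_h$. When the gradient noise dominates the injected noise, computing $\pi_h(g)$
can be far harder than integrating $g$ against the density proportional to $e^U$.

\begin{corollary}\label{cor:sgld}
Let $d$ be large, $\kappa=\exp(d^{1/(2C_0)})$ and $h=1/(60\kappa d)$. There are a
diagonal matrix $M$ with $0\preceq hM\preceq2dI$, and a linear $1$-Lipschitz function
$g$, with the following property. Suppose that an algorithm estimates $\pi_h(g)$ with
root mean square error at most $1$ for every smooth $U$ with $\nabla U(0)=0$ and
$I\preceq-\nabla^2U\preceq\kappa I$. Then its cost is at least $\exp(d^c)$, even if it
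knows $M$ and can make the exact queries of Definition~\ref{def:cost}.
\end{corollary}

\begin{proof}
Consider the hard equations in $\cG(d,\kappa)$ that give
Corollary~\ref{cor:main}(ii). They share one matrix $\Sigma$ and one function $g$.
For such an equation, with potential $V$ and invariant measure $\pi$, put
\[
U(x)=d\cdot V(x/\sqrt d),\qquad M=2(d\,\Sigma-I)/h .
\]
Then $U$ satisfies the same Hessian bounds as $V$, and a query for $U$ is equivalent
to a query for $V$. In law, $x_k/\sqrt d$ is the Euler scheme for \eqref{eq:sde} with
$b=\nabla V$. Letting $T\to\infty$ in Lemma~\ref{lem:euler}, we find
$|\pi_h(g)/\sqrt d-\pi(g)|\le\sqrt{15\kappa dh}=1/2$. The output of the algorithm,
divided by $\sqrt d$, therefore estimates $\pi(g)$ with root mean square error at most
$1/2+d^{-1/2}\le1$. The proof of Theorem~\ref{thm:main} uses the accuracy and the cost
of an algorithm only on these hard equations, so the lower bound applies.
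\end{proof}

\begin{remark}
In our gradient examples the ratio of the two temperatures is a small power of $d$.
We do not know whether the lower bound persists when this ratio is bounded. We also
do not determine the best exponent $c$ in Corollary~\ref{cor:main}(ii), or the exact
dependence on $d$ between Theorems~\ref{thm:upper} and \ref{thm:main}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{CBL} N.~S. Chatterji, P.~L. Bartlett and P.~M. Long. Oracle lower bounds for
stochastic gradient sampling algorithms. arXiv:2002.00291.

\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy
log-concave sampling with stochastic queries. arXiv:2602.14342.

\bibitem{CCLZ} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. Sharp dimensional analysis
of midpoint methods for Langevin sampling. arXiv:2610.06308.

\bibitem{CDLLN} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower
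bounds for log-concave sampling. arXiv:2304.02599.

\bibitem{CKM} P.~Contucci, J.~Kurchan and E.~Mingione. Equilibrium and dynamics of a
multi-bath Sherrington--Kirkpatrick model. arXiv:1903.01892.

\bibitem{DMM} A.~Durmus, S.~Majewski and B.~Miasojedow. Analysis of Langevin Monte
Carlo via convex optimization. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{DS} M.~Dyer and L.~Stougie. Computational complexity of stochastic
programming problems. \emph{Math. Program.} 106, 2006.

\bibitem{FG} W.~Fang and M.~B. Giles. Multilevel Monte Carlo method for ergodic SDEs
without contractivity. arXiv:1803.05932.

\bibitem{GLL} R.~Ge, H.~Lee and J.~Lu. Estimating normalizing constants for
log-concave distributions: algorithms and lower bounds. arXiv:1911.03043.

\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numerica} 24,
2015.

\bibitem{GMSVZ} M.~B. Giles, M.~B. Majka, L.~Szpruch, S.~J. Vollmer and K.~C.
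Zygalakis. Multilevel Monte Carlo methods for the approximation of invariant measures
of stochastic differential equations. arXiv:1605.01384.

\bibitem{Hippo} A.~Gu, T.~Dao, S.~Ermon, A.~Rudra and C.~R\'e. HiPPO: recurrent memory
with optimal polynomial projections. \emph{NeurIPS}, 2020.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions:
sampling, rounding, integration and optimization. \emph{FOCS}, 2006.

\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan. Algebraic methods for
interactive proof systems. \emph{J. ACM} 39, 1992.

\bibitem{MMS} M.~B. Majka, A.~Mijatovi\'c and L.~Szpruch. Non-asymptotic bounds for
sampling algorithms without log-concavity. arXiv:1808.07105.

\bibitem{OW} W.~Ou and X.~Wang. Tight sampling complexity with stochastic gradient
oracles in fixed dimensions. arXiv:2609.12590.

\bibitem{Pap} C.~H. Papadimitriou. Games against nature. \emph{J. Comput. System
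Sci.} 31, 1985.

\bibitem{Shamir} A.~Shamir. How to share a secret. \emph{Comm. ACM} 22, 1979.

\bibitem{WT} M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient
Langevin dynamics. \emph{ICML}, 2011.

\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal
gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
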